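# Local Warm Starts Save at Most One Douglas-Rachford Iteration in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Douglas-Rachford (DR) splitting algorithm for convex quadratic programs (QPs) can be accelerated by starting it from the output of a shallow unrolled network. A four-layer DR-GD Net has been reported to save up to about half of the solver iterations. We determine how far such warm starts can improve the worst-case guarantee of DR splitting, measured by the fixed-point residual over QPs that have a fixed point of norm at most one. Our lower bounds cover every deterministic predictor whose output coordinates read the cost and right-hand-side vectors only within distance $2L$ in the sparsity graph. This includes the $L$-layer DR-GD Net with any width and weights.

Over all convex QPs, with no bound on the matrix norm, no such predictor lowers the worst-case count by more than **one iteration**, whatever its depth. For matrices of norm at most one, the fraction saved out of $T$ iterations still tends to zero when $L=o(T^{1/10})$. The obstruction comes from inequality constraints. On equality-constrained QPs, for fixed $L$ and vanishing tolerance, the best predictor reduces the count in exact arithmetic to a fraction between $\mathrm e/(4L+3)$ and $\mathrm e/(4L+1)$. Any constant-fraction saving, however, requires warm starts at distance $\Omega(T/L^2)$ from the solution on some instances.

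## 1 Introduction

DR splitting underlies widely used solvers for convex QPs, including SCS (O'Donoghue, 2021). Its iterations are cheap once a matrix has been factorized, but thousands of them may be needed. Learning-to-Optimize offers a remedy that leaves the solver unchanged: a network predicts a starting point, and the solver runs from there (Sambharya et al., 2024).

Recently, Xiong et al. (2025) designed such a predictor, DR-GD Net, by unrolling a variant of DR splitting that needs only matrix-vector products. They train four layers by regression on primal-dual solutions and observe reductions of up to about 50% in the iteration count of SCS. A fixed number of layers thus removes a sizable *fraction* of a very long run. This leads to the question:

<p align="center"><i>What fraction of the DR iterations can a warm start of depth L be guaranteed to save?</i></p>

In this work, we answer this question for plain DR splitting and all deterministic local predictors, as defined in Section 3. Locality alone does not settle it. Although a local predictor cannot write down a distant coordinate of the solution, it can launch a large transient that the solver carries there. We show that this works on every equality-constrained QP, and that a chain of inequalities can defeat every such transient. Our contributions, all for QPs with a fixed point of norm at most one, are as follows:

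- **A One-Iteration Barrier:** Over all convex QPs, a predictor of any depth lowers the worst-case iteration count by at most one. Over QPs whose matrix has norm at most one, depth $o(T^{1/10})$ saves $o(T)$ of $T$ iterations.
- **Sharp Gains under Equality Constraints:** Without inequalities, and for $T>2L$, the optimal worst-case residual after $T$ iterations has order $1/\sqrt{LT}$. For $L=4$ and vanishing tolerance, the optimal saving lies between 84% and 86%.
- **Speed versus Accuracy:** A guaranteed constant-fraction saving requires prediction errors $\Omega(T/L^2)$ on some instances. This order suffices for equality-constrained QPs with matrix norm at most one when $L=o(\sqrt T)$.

These are worst-case statements, and they do not conflict with savings observed on particular datasets.

## 2 Related Works

**Learning Warm Starts.** Sambharya et al. (2024) train warm starts through the solver and prove generalization bounds. Pan et al. (2026) bound the number of stored solutions needed under a fixed iteration budget. Arisaka & Li (2023) show that minimizing solution error need not minimize iteration counts, and Bose et al. (2026) show that the direction of the error matters for Newton's method. These works do not determine the best guarantee available at a given depth.

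**Worst-Case Complexity.** Gu & Yang (2020) found the exact worst-case residual of the proximal point method, which includes DR splitting. Their extremal example, a slow planar rotation, is a component of our instances. If the solver may be modified, the optimal residual has order $1/T$ (Kim, 2021; Park & Ryu, 2022). Lower bounds valid for all methods therefore cannot detect the $1/\sqrt T$ behavior studied here. Chain-shaped instances and their relation to polynomial approximation are classical (Nemirovsky, 1992), and locality is a standard tool for limiting graph networks (Loukas, 2020). Long phases of constant drift in splitting methods were described by Boley (2013). We use such a phase to control *every* starting point from which the solver terminates on time.

**Polynomial Acceleration.** For linear iterations, a polynomial warm start is closely related to extrapolation after initial iterations. Sidi & Shapira (1998) analyzed the latter through Jacobi polynomials, and their work is the closest precedent for our equality-constrained upper bound. The estimates we use for Gegenbauer functions follow Sonin's classical method (Szegő, 1975). Theorem 3 supplies explicit two-sided constants for DR splitting, with a lower bound that covers nonlinear predictors. We know of no precedent for the barrier created by inequalities.

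## 3 Preliminaries

### 3.1 Quadratic Programs

We consider
$$
\min_{x,s}\ \tfrac12x^\top Px+c^\top x\quad\text{s.t.}\quad Ax+s=b,\quad s\in\{0\}^{m_1}\times\mathbb R_+^{m_2},
$$
where $x\in\mathbb R^n$ and $P=P^\top\succeq0$. Following Xiong et al. (2025), set
$$
M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\b\end{bmatrix},\qquad \mathcal C=\mathbb R^{n+m_1}\times\mathbb R_+^{m_2},\qquad J=(I+M)^{-1}.
$$
Unmarked norms are Euclidean or spectral, and $L,T$ are positive integers.

### 3.2 Douglas-Rachford Splitting

From a starting point $w^0$, DR splitting computes
$$
\tilde u^{k+1}=J(w^k-q),\qquad u^{k+1}=\Pi_{\mathcal C}(2\tilde u^{k+1}-w^k),\qquad w^{k+1}=w^k+u^{k+1}-\tilde u^{k+1}. \tag{1}
$$
We assume exact arithmetic. The fixed points are $w^*=(x^*,y^*+s^*)$, where $(x^*,s^*,y^*)$ is a primal-dual solution. Progress is measured by the residual
$$
r_T=\|w^{T+1}-w^T\|,
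$$
which is nonincreasing in $T$.

Let $\mathcal Q$ be the class of QPs that have a fixed point of norm at most one. This is a normalization, because (1) is positively homogeneous in $(w^0,q)$. Let $\mathcal Q^=$ be the subclass with $m_2=0$. A subscript $1$, as in $\mathcal Q_1$ or $\mathcal Q_1^=$, adds the condition $\|M\|\le1$.

The map $w^k\mapsto w^{k+1}$ is the resolvent of a maximal monotone operator (Eckstein & Bertsekas, 1992). Hence the theorem of Gu & Yang (2020) gives
$$
r_T\le\gamma_T\|w^0-w^*\|,\qquad \gamma_T^{-2}=(T+1)(1+1/T)^T\sim \mathrm eT.
$$
Throughout, $\theta=T^{-1/2}$. We will use the elementary facts
$$
\gamma_T=\theta(1+\theta^2)^{-(T+1)/2},\qquad \theta/2\le\gamma_T\le\theta,\qquad \gamma_{T+1}^{-2}\ge\gamma_T^{-2}+2. \tag{2}
$$
The one-variable feasibility problem $\theta z=\theta$ attains the bound. Thus $\gamma_T$ is the exact worst-case residual of the *cold start* $w^0=0$ on each of the four classes.

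### 3.3 Local Predictors

The graph of a QP has one node for each variable and each constraint. Distinct nodes $i,j$ are adjacent when $M_{ij}\ne0$.

**Definition.** A *predictor of depth $L$* is a map $(M,\mathcal C,q)\mapsto w^0$ such that each coordinate $w_i^0$ depends on $q$ only through its entries within graph distance $2L$ of $i$.

The dependence on $M$, $\mathcal C$ and those entries is arbitrary. In particular, the predictor may be trained for the given matrix and for the horizon $T$.

In DR-GD Net, nodes exchange information only through products with $I+M$ and $(I+M)^\top$. The first layer involves one nontrivial product, because its $\tilde u$-features start at zero, and each later layer involves two in succession. The output $u=(x,y)$ of $L$ layers therefore reads $q$ within distance $2L-1$. Each of the natural conversions
$$
w^0=u,\qquad w^0=u+Mu+q,\qquad w^0=(x,\,y+b-Ax) \tag{3}
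$$
then gives a predictor of depth $L$, for any width and weights.

For a class $\mathcal S$ of QPs, the best guarantee at depth $L$ is
$$
\mathcal R_L(T;\mathcal S)=\inf_{\text{predictors of depth }L}\ \sup_{\text{QPs in }\mathcal S}\ r_T .
$$
It is nonincreasing in $T$, and the cold start shows that it is at most $\gamma_T$ on our four classes.

## 4 Limits of Local Warm Starts

### 4.1 General Quadratic Programs

Our main result states that a cold start with one extra iteration has a better guarantee than any local warm start.

**Theorem 1.** *For all $L,T\ge1$,*
$$
\gamma_{T+1}<\big(\gamma_T^{-2}+1\big)^{-1/2}\le\mathcal R_L(T;\mathcal Q)\le\gamma_T .
$$

The hard instances come in pairs indexed by $\sigma=\pm1$. They have zero objective and variables $x_1,\dots,x_{2L-1},z$. Fix $\beta>0$, regard $x_0=x_{2L}=\sigma\beta$ as constants, and impose some of the rows
$$
\begin{aligned}
\text{(C)}\quad&\alpha\,(z-x_L/\beta)=0,\\
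\text{(I)}\quad&g\,(x_{i-1}-x_i)\le\tau,&&i=1,\dots,2L,\\
\text{(E)}\quad&\lambda\,(x_{i-1}-x_i)=0,&&i=1,\dots,2L.
\end{aligned} \tag{4}
$$
The two instances differ only in their right-hand sides, and the node $z$ is too far away to see $\sigma$. Theorem 1 uses (C) and (I).

The variable $z$ and the multiplier of (C) form a slow rotation. To correct $z$, a predictor must send a large transient along the chain. Such a transient inflates the multipliers of (I). Their sum can fall by at most $2L\tau$ per iteration, and the solver cannot terminate while it is large. The proof is given in Appendix A.

That proof takes the coefficient $g$ to be large. The next result shows that the barrier persists for bounded matrices.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $L,T\ge1$,*
$$
\mathcal R_L(T;\mathcal Q_1)\ge\Big(1-C_0\,(L^{10}/T)^{1/6}\Big)\gamma_T .
$$

The proof, in Appendix B, uses all three kinds of rows in (4). The inequalities are then redundant: they hold strictly at every point that satisfies the equalities.

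### 4.2 Equality-Constrained Quadratic Programs

Without inequalities, depth multiplies the effective number of iterations. Define
$$
\Omega_j=(2j+1)(T+1)-j(j+1).
$$

**Theorem 3.** *For $T\ge2L+1$,*
$$
\Omega_{2L+1}^{-1/2}\le\mathcal R_L(T;\mathcal Q^=)\le\Omega_{2L}^{-1/2}.
$$
*The upper bound is achieved by $w^0=f(M)q$, where $f$ is an explicit polynomial of degree at most $2L-1$ that depends only on $L$ and $T$. If $T\ge14L$, the lower bound also holds for $\mathcal Q_1^=$.*

The proof is given in Appendix C. For $L=1$ and $T\ge3$, the predictor and its guarantee are
$$
w^0=a_TMq,\qquad a_T=\frac{(T-1)(2T-1)}{5T-1}\le\frac{2T}5,\qquad r_T\le(5T-1)^{-1/2}. \tag{5}
$$
One matrix-vector product thus removes asymptotically at least $1-\mathrm e/5>45\%$ of the worst-case iterations. The polynomial predictors use no more products than DR-GD Net, but we do not claim that this particular architecture represents them.

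To express the results as iteration counts, let $T_L(\varepsilon;\mathcal S)$ be the least $T$ with $\mathcal R_L(T;\mathcal S)\le\varepsilon$. Let $T_{\rm cold}(\varepsilon)\sim1/(\mathrm e\varepsilon^2)$ be the least $T$ with $\gamma_T\le\varepsilon$. Theorems 1–3 and monotonicity in $T$ give Table 1.

**Table 1:** Optimal worst-case iteration counts at depth $L$.

| Class | Regime | Iteration count |
|---|---|---|
| $\mathcal Q$ | all $L$ and $\varepsilon$ | $T_{\rm cold}-1\le T_L\le T_{\rm cold}$ |
| $\mathcal Q_1$ | $\varepsilon\to0$, $L=o(\varepsilon^{-1/5})$ | $T_L/T_{\rm cold}\to1$ |
| $\mathcal Q^=$ or $\mathcal Q^=_1$ | $\varepsilon\to0$, $L$ fixed | $\frac{\mathrm e}{4L+3}-o(1)\le T_L/T_{\rm cold}\le\frac{\mathrm e}{4L+1}+o(1)$ |

### 4.3 Training by Regression

The starting point (5) can be very far from the solution. This is unavoidable.

**Theorem 4.**

*(a) Let $L,T\ge1$ and $\rho\ge1$. There are two QPs in $\mathcal Q_1^=$ with the following property. If a predictor of depth $L$ returns, on both, a point within distance $\rho$ of the set of fixed points, then on one of them*
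$$
r_T\ge\Big(1-16\,(\rho L^2/T)^{2/3}\Big)\gamma_T .
$$

*(b) Let $L\ge1$ and $T\ge3$. There is a predictor of depth $L$ that, on every QP in $\mathcal Q_1^=$, returns a point within distance $1+103\,T/L^2$ of a fixed point and achieves*
$$
r_T\le(5T-1)^{-1/2}+3L/T .
$$

The proof is given in Appendix D. For $L=o(\sqrt T)$, the two parts show that $T/L^2$ is the exact order of prediction error needed for a constant-factor gain on $\mathcal Q_1^=$.

Part (a) applies to the squared-error loss of Xiong et al. (2025). Take the pair for $\rho=3$ as the training set, labeled by the unit-norm solutions $(x^*,0)$. A network whose loss is no larger than that of the zero output has error at most $\sqrt2$ on each instance, and the conversions (3) at most double this error. Hence every such network, including any global minimizer of the loss, has $r_T\ge(1-o(1))\gamma_T$ on one training instance when $L=o(\sqrt T)$. The untrained rule (5) achieves $r_T\le(0.74+o(1))\gamma_T$ on both.

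## 5 Conclusions

In this work, we determined the worst-case value of local warm starts for DR splitting. On general convex QPs it is at most one iteration, while on equality-constrained QPs it is a factor proportional to the depth. A guarantee matching the savings observed for DR-GD Net must therefore use properties of the instances or of the solver beyond those assumed here.

Our lower bounds use sparse instances and the iteration (1). They do not cover predictors with global access to $q$, or the homogeneous embedding, rescaling and acceleration in SCS. We also do not claim that the depth range $o(T^{1/10})$ in Theorem 2 is optimal, and finding the exact range for bounded matrices remains open.

## Appendix A: Proof of Theorem 1

The proof has three parts:

- First, we reduce the lower bound to a statement about arbitrary starting points.
- Second, we bound the whole trajectory in terms of its final multipliers.
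- Third, we show that a small final residual bounds those multipliers.

Each instance built from (4) has the solution $x_i^*=\sigma\beta$, $z^*=\sigma$, $y^*=0$. Its slack $s^*$ equals $\tau$ on the rows (I) and zero elsewhere. The corresponding fixed point has norm $R$, where
$$
R^2=1+(2L-1)\beta^2+2L\tau^2.
$$
The last term is omitted when (I) is absent. Let $\xi^k$ be the primal part of $w^k$ minus this primal solution. Its entries are $\xi_1^k,\dots,\xi^k_{2L-1},\xi_z^k$, and we put $\xi_0^k=\xi_{2L}^k=0$.

**Lemma 5.** *Apply a predictor of depth $L$ to the two instances with $q$ replaced by $q/R$, which lie in $\mathcal Q$. For one sign $\sigma$, the resulting trajectory is $1/R$ times a trajectory of the unscaled instance with $|\xi_z^0|\ge1$.*

*Proof.* The sign $\sigma$ occurs only in the right-hand sides of the rows with $i=1$ or $i=2L$. These rows are at distance $2L+1$ from $z$, so the two predictions have the same $z$-coordinate. After multiplication by $R$, this number is at distance at least one from $+1$ or from $-1$. The claim follows from the homogeneity of (1). ∎

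Let $s^{k+1}$ be the dual part of $u^{k+1}-(2\tilde u^{k+1}-w^k)$, whose primal part is zero. The vector $s^{k+1}$ is nonnegative and supported on (I), and $s_i^{k+1}u_i^{k+1}=0$ on those rows. Write $\tilde y^k$ and $w_y^k$ for the dual parts of $\tilde u^k$ and $w^k$. Then (1) becomes
$$
\xi^{k+1}=\xi^k-A^\top\tilde y^{k+1},\qquad \tilde y^{k+1}=w_y^k+A\xi^{k+1}-s^*,\qquad w_y^{k+1}=\tilde y^{k+1}+s^{k+1}. \tag{6}
$$
A subscript $i$ on $w,u,s,\tilde y$ refers to the $i$-th row of (I). Put $a_i^k=g(\xi_{i-1}^k-\xi_i^k)$, so that $\sum_ia_i^k=0$. By (6) and the last equation in (1), for $k\ge0$,
$$
w_i^{k+1}-w_i^k=a_i^{k+1}-\tau+s_i^{k+1},\qquad u_i^{k+1}=w_i^{k+1}+a_i^{k+1}-\tau. \tag{7}
$$

**Lemma 6.** *Suppose that (I) is present. Let $Y^k=\sum_{i=1}^{2L}u_i^k$ and $K=Y^{T+1}+2L\tau T$. For every starting point,*
$$
\sum_{k=2}^{T+1}\|s^k\|_1\le K,\qquad |2\xi_j^{k+1}-\xi_j^k|\le K/g\quad(1\le k\le T,\ 1\le j<2L).
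$$

*Proof.* For $k\ge1$, equation (7) gives
$$
u_i^{k+1}-u_i^k=2a_i^{k+1}-a_i^k-\tau+s_i^{k+1}. \tag{8}
$$
Summing over $i$, we obtain
$$
Y^{k+1}-Y^k=\|s^{k+1}\|_1-2L\tau. \tag{9}
$$
Since $Y^1\ge0$, summing (9) over $k$ proves the first claim. Equation (9) also shows that $Y^{k+1}+2L\tau\le K$ for $1\le k\le T$.

As $u_i^k\ge0$ and $s_i^{k+1}\ge0$, equation (8) gives $2a_i^{k+1}-a_i^k\le u_i^{k+1}+\tau$. The numbers $2a_i^{k+1}-a_i^k$ therefore sum to zero, and their positive parts sum to at most $K$. All their partial sums lie in $[-K,K]$. The $j$-th partial sum equals $-g(2\xi_j^{k+1}-\xi_j^k)$. ∎

**Proof of Theorem 1.** Fix $0<\varepsilon<\gamma_T$ and $\beta>0$. Use the rows (C) and (I), with
$$
\alpha=\theta,\qquad \tau=\gamma_T/\sqrt{2L},\qquad g\ge1.
$$
Consider any starting point for which $r_T\le\varepsilon$, and put $d=w^{T+1}-w^T$. In this proof, the constants in $O(\cdot)$ depend on $L,T,\beta$, but not on $g$, $\sigma$ or $w^0$.

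*The final multipliers are bounded.* Summing the first equation in (7) gives
$$
\|s^{T+1}\|_1=2L\tau+\sum_{i=1}^{2L}d_i\ge2L\tau-\sqrt{2L}\,\varepsilon>0.
$$
By complementarity, $u_j^{T+1}=0$ for some $j$. The first equation in (6) reads
$$
d_z=-\alpha\tilde y_{\rm C}^{T+1},\qquad d_{x_i}=-g\big(\tilde y_{i+1}^{T+1}-\tilde y_i^{T+1}\big)+\mathbf 1_{\{i=L\}}\,\alpha\tilde y_{\rm C}^{T+1}/\beta .
$$
Hence $\tilde y_{i+1}^{T+1}-\tilde y_i^{T+1}=O(1)$ for $1\le i<2L$. Since $u^{T+1}=\tilde u^{T+1}+d$, consecutive multipliers $u_i^{T+1}$ also differ by $O(1)$. One of them vanishes, so $K=O(1)$ in Lemma 6.

*The chain carries no large transient.* By (7), $a_i^{T+1}\le\varepsilon+\tau$ for every $i$. These numbers sum to zero, so they are all $O(1)$, and $\xi_L^{T+1}=O(1/g)$. Lemma 6 gives $|\xi_L^k|\le2|\xi_L^{k+1}|+K/g$. By backward induction,
$$
\xi_L^k=O(1/g)\qquad(1\le k\le T+1).
$$

*The rotation is almost undisturbed.* Put $\omega^k=\xi_z^k+\mathrm i\,w_{\rm C}^k$, where $\mathrm i$ is the imaginary unit. For $0\le k\le T$, equation (6) gives
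$$
\omega^{k+1}-\omega^k=\mathrm i\theta\,\omega^{k+1}-\mathrm i\theta\,\xi_L^{k+1}/\beta=\mathrm i\theta\,\omega^{k+1}+O(1/g).
$$
Thus $\omega^{T+1}=(1-\mathrm i\theta)^{-(T+1)}\omega^0+O(1/g)$. By (2),
$$
\varepsilon\ge r_T\ge|\omega^{T+1}-\omega^T|\ge\gamma_T|\xi_z^0|-O(1/g).
$$
For sufficiently large $g$, chosen independently of $w^0$ and $\sigma$, this forces $|\xi_z^0|<1$.

Consequently, every starting point with $|\xi_z^0|\ge1$ has $r_T>\varepsilon$. Lemma 5 yields
$$
\mathcal R_L(T;\mathcal Q)\ge\varepsilon\big(1+(2L-1)\beta^2+\gamma_T^2\big)^{-1/2}.
$$
Letting $\varepsilon\uparrow\gamma_T$ and $\beta\downarrow0$ proves the lower bound. The strict inequality follows from (2), and the upper bound follows from the cold start. ∎

## Appendix B: Proof of Theorem 2

With bounded coefficients, the slow rotation extends slightly into the chain. We first construct it exactly.

Write a primal vector as $v=(v_c,v_z)$, where $v_c\in\mathbb R^{2L-1}$ is its chain part. Let $D$ be the $2L\times(2L-1)$ matrix given by $(Dv_c)_i=v_{i-1}-v_i$, with $v_0=v_{2L}=0$. Put $H=A^\top A$.

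**Lemma 7.** *Let $0<\delta\le1$ and $\theta L\le\delta/6$. Put $\beta=\delta/\sqrt L$ and $\mu=9\theta^2L^2/\delta\le\delta/4$. Use the rows (C), (E) and possibly (I), with $\lambda^2+g^2=1/9$, where $g=0$ if (I) is absent. Then there are $\alpha>0$ and a unit vector $v$ such that*
$$
\|M\|\le1,\qquad Hv=\theta^2v,\qquad \|v_c\|\le\mu,\qquad \|Dv_c\|_\infty\le18\theta^2\sqrt L/\delta .
$$

*Proof.* With $\ell=(-e_L/\beta,1)$, we have $H=\operatorname{diag}(D^\top D/9,0)+\alpha^2\ell\ell^\top$. The eigenvalues of $D^\top D$ are $4\sin^2(j\pi/(4L))$ for $1\le j<2L$, and they lie in $[L^{-2},4]$. Hence $D^\top D/9-\theta^2I\succeq D^\top D/18$.

The vector $(D^\top D)^{-1}e_L$ has entries $\min(i,2L-i)/2$ and squared norm $(2L^3+L)/12\le L^3/4$. Since the matrices involved commute, the vector
$$
\phi=\frac{\theta^2}{\beta}\big(D^\top D/9-\theta^2I\big)^{-1}e_L
$$
satisfies $\|\phi\|\le\mu$ and $0\le\phi_L/\beta\le9\theta^2L^2/\delta^2\le1/4$.

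Choose $\alpha^2=\theta^2/(1-\phi_L/\beta)$. Then $\alpha^2\ell^\top(\phi,1)=\theta^2$, which gives $H(\phi,1)=\theta^2(\phi,1)$. Let $v$ be the normalization of $(\phi,1)$. Moreover,
$$
\|M\|^2=\|H\|\le\tfrac49+\tfrac43\theta^2(1+L/\delta^2)<1 .
$$
Finally, the entries of $D\phi$ sum to zero, and their consecutive differences are the entries of $D^\top D\phi=9\theta^2(\phi+e_L/\beta)$. Therefore
$$
\|D\phi\|_\infty\le\|D^\top D\phi\|_1\le9\theta^2\big(\sqrt{2L}\,\mu+\sqrt L/\delta\big)\le18\theta^2\sqrt L/\delta.\qquad∎
$$

Let $p=Av/\theta$. This is a unit vector with $A^\top p=\theta v$. Since $D^\top\mathbf 1=0$, we have $A^\top s^*=0$ and $p^\top s^*=0$. In this appendix and in Appendix D, put $\omega^k=v^\top\xi^k+\mathrm i\,p^\top w_y^k$. Equation (6) gives
$$
\omega^{k+1}=\frac{\omega^k}{1-\mathrm i\theta}+\mathrm i\,p^\top s^{k+1},\qquad r_T\ge|\omega^{T+1}-\omega^T|. \tag{10}
$$

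**Proof of Theorem 2.** In this proof, all constants in $O(\cdot)$ are absolute. Put $\delta=(\theta L^5)^{1/6}$, so that $\delta^2=(L^{10}/T)^{1/6}$. By taking $C_0\ge4$, we may assume $\delta\le1/2$. Then $\theta\le\theta L\le\delta^6\le\delta/6$ and $T\ge2$.

Use all the rows in (4), with $\alpha,\beta$ from Lemma 7 and
$$
\tau=3\theta,\qquad g=\frac{\delta^3}{108L^{3/2}},\qquad \lambda=\sqrt{1/9-g^2}\ge g.
$$
Then $\|M\|\le1$ and $R=1+O(\delta^2)$. We claim that every starting point with $r_T\le\gamma_T$ satisfies
$$
|\xi_z^0|\le r_T/\gamma_T+O(\delta^2). \tag{11}
$$
Given the claim, every starting point with $|\xi_z^0|\ge1$ has $r_T\ge(1-O(\delta^2))\gamma_T$, and Lemma 5 proves the theorem.

*The final inequality multipliers vanish.* Every entry of $d=w^{T+1}-w^T$ has modulus at most $\theta$. By (6), its entry in the $i$-th row of (E) is $\lambda a_i^{T+1}/g$, so $|a_i^{T+1}|\le\theta$. Equation (7) now gives $s_i^{T+1}\ge\theta>0$ for every $i$. Hence $Y^{T+1}=0$, and Lemma 6 holds with $K=6L/\theta$. By (9), we also have $\|s^{T+1}\|_1\le K/T$.

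*The projections barely affect the rotation.* The entries of $p$ on (I) are $g(Dv_c)_i/\theta$. By Lemma 7, their modulus is at most $18g\theta\sqrt L/\delta=\delta^2/K$. Thus
$$
\sum_{k=2}^{T+1}|p^\top s^k|\le\delta^2,\qquad |p^\top s^{T+1}|\le\delta^2/T .
$$
By (10), $|\omega^k-(1-\mathrm i\theta)^{1-k}\omega^1|\le\delta^2$ for $1\le k\le T+1$. It follows that
$$
r_T\ge\frac{\theta|\omega^T|}{\sqrt{1+\theta^2}}-\frac{\delta^2}T\ge\gamma_T|\omega^1|-2\theta\delta^2 .
$$
Using (2) and $\theta\le\delta^2$, we conclude that
$$
|\omega^1|\le r_T/\gamma_T+4\delta^2\le2,\qquad \omega^k=\omega^1+O(\delta^2)\quad(k=2,3). \tag{12}
$$

*The other modes barely affect $z$.* Let $Q=I-vv^\top$, which commutes with $H$. Since $\|Qe_z\|=\|v_c\|\le\mu\le1/4$, every primal vector $\zeta$ satisfies
$$
|\zeta_z|\le|v^\top\zeta|+\mu\|Q\zeta\|,\qquad \|Q\zeta\|\le\|\zeta_c\|+\mu|\zeta_z|. \tag{13}
$$
In particular, $\|Q\zeta\|\le2(\|\zeta_c\|+|v^\top\zeta|)$.

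Put $\bar\xi^k=2\xi^{k+1}-\xi^k$ and $B=\sqrt L\,K/g$, so that $B\ge K\ge1$. Lemma 6 and (12) give $\|Q\bar\xi^k\|=O(B)$ for $k=1,2$. Eliminating the dual variables from (6), we find
$$
(I+H)\xi^{k+1}=2\xi^k-\xi^{k-1}-A^\top s^k\qquad(k\ge1). \tag{14}
$$
For $k=2$, this yields $\|Q\xi^3\|\le\|Q\bar\xi^1\|+\|s^2\|=O(B)$. Since $\xi^2=2\xi^3-\bar\xi^2$ and $\xi^1=2\xi^2-\bar\xi^1$, the norms of $Q\xi^2$ and $Q\xi^1$ are also $O(B)$.

The variable $z$ occurs in no inequality, so $(A^\top s^1)_z=0$. Equation (14) with $k=1$ therefore gives $\xi_z^0=\zeta_z$, where $\zeta=2\xi^1-(I+H)\xi^2$. We have $\|Q\zeta\|=O(B)$, and (12) gives
$$
|v^\top\zeta|\le|2\omega^1-(1+\theta^2)\omega^2|\le r_T/\gamma_T+O(\delta^2).
$$
Finally, $\mu B=O(\theta L^5/\delta^4)=O(\delta^2)$. The first inequality in (13) now proves (11). ∎

## Appendix C: Proof of Theorem 3

For an equality-constrained QP, the projection in (1) is the identity. Thus $Mw^*=-q$ and
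$$
w^{T+1}-w^T=MJ^{T+1}(w^*-w^0). \tag{15}
$$
Since $M+M^\top\succeq0$, the matrix $2J-I$ is a contraction. Von Neumann's inequality bounds the norm of a polynomial in a contraction by the maximum modulus of that polynomial on the unit circle. If $\deg f\le T+1$, then $f(M)J^{T+1}$ is a polynomial in $2J-I$, because $MJ=I-J$. Hence
$$
\|f(M)J^{T+1}\|\le\sup_{t\in\mathbb R}|f(\mathrm it)|\,(1+t^2)^{-(T+1)/2}. \tag{16}
$$

Call a real polynomial $h$ *admissible* if $\deg h\le L$ and $h(0)=1$. Define
$$
F_h(t)=t\,h(t^2)\,(1+t^2)^{-(T+1)/2}.
$$

**Lemma 8.** *Let $T\ge2L+1$.*

*(a) Some admissible $h$ satisfies $\sup_t|F_h(t)|\le\Omega_{2L}^{-1/2}$.*

*(b) There are $0<t_0<\dots<t_L$ and positive weights $\pi_i$ with sum one such that $\sum_i\pi_iF_h(t_i)^2\ge1/\Omega_{2L+1}$ for every admissible $h$. If $T\ge14L$, then $t_L\le1$.*

*Proof.* Substitute $t=\tan\varphi$. As $h$ ranges over all polynomials of degree at most $L$, the function $F_h$ ranges over the space
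$$
\mathcal V=\big\{\cos^{T-2L}\varphi\cdot f(\sin\varphi):\ f\text{ an odd polynomial},\ \deg f\le2L+1\big\}.
$$
Admissibility means that the derivative at $\varphi=0$ equals one.

For $j\in\{2L,2L+1\}$, put $\nu=T+1-j\ge1$ and $\psi(\varphi)=\cos^\nu\varphi\;C_j^{(\nu)}(\sin\varphi)$. Here $C_j^{(\nu)}$ is the Gegenbauer polynomial. It has the parity of $j$ and $j$ simple zeros in $(-1,1)$, and $\psi$ satisfies (Szegő, 1975, §4.7)
$$
\psi''+W\psi=0,\qquad W(\varphi)=(T+1)^2-\nu(\nu-1)\sec^2\varphi .
$$
The function $W$ is nonincreasing on $[0,\pi/2)$, and $W(0)=\Omega_j$.

(a) Take $j=2L$, so that $\nu\ge2$. Then $\psi'\in\mathcal V$, $\psi(0)\ne0$, and $\psi'$ vanishes at $0$ and $\pi/2$. The function $\psi'^2+W\psi^2$ has derivative $W'\psi^2\le0$. At an interior maximizer of $|\psi'|$ we have $W\psi=-\psi''=0$, and therefore $\psi'^2\le\Omega_j\psi(0)^2$ there. Since $\psi''(0)=-\Omega_j\psi(0)$, the choice
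$$
F_h(\tan\varphi)=\psi'(\varphi)/\psi''(0) \tag{17}
$$
proves (a).

(b) Take $j=2L+1$, so that $\psi\in\mathcal V$. The zeros of $\psi$ divide $(0,\pi/2)$ into $L+1$ intervals on which its sign alternates. Let $\varphi_i$ maximize $|\psi|$ on the $i$-th interval, for $0\le i\le L$, and put $t_i=\tan\varphi_i$.

At $\varphi_i$ we have $\psi\psi''\le0$, so $W(\varphi_i)\ge0$. Since $W$ is either a positive constant or strictly decreasing, it is positive on $[0,\varphi_i)$. On this interval,
$$
\big(\psi^2+\psi'^2/W\big)'=-W'\psi'^2/W^2\ge0 .
$$
Moreover, $\psi'^2/W\to0$ at $\varphi_i$, because $\psi'(\varphi_i)=0$ and $W$ has at most a simple zero there. Hence $\psi(\varphi_i)^2\ge\psi'(0)^2/\Omega_j$.

Lagrange interpolation at the nodes $t_i^2$ gives, for every admissible $h$,
$$
1=\sum_i\kappa_iF_h(t_i),\qquad \kappa_i=\frac{(1+t_i^2)^{(T+1)/2}}{t_i}\prod_{l\ne i}\frac{t_l^2}{t_l^2-t_i^2}.
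$$
The sign of $\kappa_i$ is $(-1)^i$. Applying this identity to $\psi/\psi'(0)$ shows that $\Gamma=\sum_i|\kappa_i|\le\sqrt{\Omega_j}$. With $\pi_i=|\kappa_i|/\Gamma$, the Cauchy-Schwarz inequality gives $\sum_i\pi_iF_h(t_i)^2\ge\Gamma^{-2}\ge1/\Omega_j$.

If $T\ge14L$, then $\nu-1\ge T+1-4L\ge\frac57(T+1)$. The inequality $W(\varphi_L)\ge0$ then gives $1+t_L^2\le49/25<2$. ∎

**Proof of Theorem 3.** *Upper bound.* Take $h$ from (17), and put
$$
f(t)=\frac{h(-t^2)-1}{t},\qquad w^0=f(M)q.
$$
Since $\deg f\le2L-1$, this is a predictor of depth $L$. It satisfies $w^*-w^0=h(-M^2)w^*$. Equations (15) and (16), together with Lemma 8(a), give $r_T\le\Omega_{2L}^{-1/2}$.

For $L=1$, the polynomial $C_2^{(T-1)}(t)$ is proportional to $2Tt^2-1$. Then (17) gives $h(t^2)=1-a_Tt^2$, which proves (5).

*Lower bound.* Take $t_i,\pi_i$ from Lemma 8(b). Put $\Sigma=\operatorname{diag}(t_i)$ and $\eta=(\sqrt{\pi_i})_i$. We use Golub-Kahan bidiagonalization. Let the columns of $U$ and $V$ be obtained by Gram-Schmidt orthonormalization of
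$$
\Sigma\eta,\ \Sigma^3\eta,\ \dots,\ \Sigma^{2L+1}\eta\qquad\text{and}\qquad\Sigma^2\eta,\ \Sigma^4\eta,\ \dots,\ \Sigma^{2L+2}\eta,
$$
respectively. Both lists are bases, because the $t_i$ are distinct and positive and $\eta$ has no zero entry.

The matrix $\Sigma$ maps the $i$-th column of $U$ into the span of the first $i$ columns of $V$. It maps the $j$-th column of $V$, for $j\le L$, into the span of the first $j+1$ columns of $U$. Hence $A=U^\top\Sigma V$ is lower bidiagonal. Also, $b=U^\top\Sigma\eta$ is a multiple of $e_1$.

Consider the two problems $Ax=\pm b$ with zero objective. Their fixed points are $\pm w^*$, where $w^*=(x^*,0)$ and $x^*=V^\top\eta$ has norm one. Their matrix satisfies $\|M\|=t_L$.

Let $\hat w=(\hat x,\hat y)$ be half the difference of the two predictions. The last variable is at distance at least $2L+1$ from the first constraint, so $\hat x_{L+1}=0$. Thus $V\hat x$ lies in the span of $\Sigma^2\eta,\dots,\Sigma^{2L}\eta$, and
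$$
V(x^*-\hat x)=h(\Sigma^2)\eta
$$
for some admissible $h$. By (15) and the triangle inequality, one of the two residuals is at least $\|MJ^{T+1}(w^*-\hat w)\|$. Since $M$ is skew-symmetric and $M^\top M=\operatorname{diag}(A^\top A,AA^\top)$,
$$
\begin{aligned}
\|MJ^{T+1}(w^*-\hat w)\|^2&\ge(x^*-\hat x)^\top A^\top A\,(I+A^\top A)^{-(T+1)}(x^*-\hat x)\\
&=\sum_i\pi_iF_h(t_i)^2\ge1/\Omega_{2L+1}.
\end{aligned}
$$
If $T\ge14L$, both problems belong to $\mathcal Q_1^=$. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Put $\chi=\rho L^2/T$. We may assume $\chi<1/64$, since otherwise the bound is trivial. Then $\delta=3\chi^{1/3}$ satisfies $\delta<1$ and $\theta L\le\chi^{1/2}\le\delta/6$.

Use the rows (C) and (E) as in Lemma 7, and divide $q$ by $R\le\sqrt{1+2\delta^2}$. The primal solution is unique. By Lemma 5 and the hypothesis, one of the unscaled trajectories therefore has $|\xi_z^0|\ge1$ and $\|\xi^0\|\le\rho R$. For this trajectory,
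$$
|\omega^0|\ge|v^\top\xi^0|\ge\sqrt{1-\mu^2}-\mu\rho R .
$$
There are no inequalities, so $s^k=0$, and (10) gives $r_T\ge\gamma_T|\omega^0|$. After division by $R$, the residual is at least
$$
\gamma_T\big(1-\mu^2-\delta^2-\mu\rho\big).
$$
The claim follows from $\delta^2=9\chi^{2/3}$, $\mu^2\le\delta^2/16$ and $\mu\rho=3\chi^{2/3}$. ∎

**Part (b).** We smooth the predictor (5) by averaging extragradient steps. Put $N=M/2$ and $X=I-N+N^2$. For any vector $v$, monotonicity of $N$ at $v-Nv$ gives
$$
\|Xv\|^2\le\|v\|^2+\|N^2v\|^2-\|Nv\|^2\le\|v\|^2 .
$$
Let $k_0=\lceil L/2\rceil$, and define
$$
S=\frac1{k_0}\sum_{j=0}^{k_0-1}X^j,\qquad w^0=a_TS^2Mq .
$$
The polynomial $S^2M$ has degree $4k_0-3\le2L-1$, so this is a predictor of depth $L$.

Since $I-X=N(I-N)$, we have $MS=2(I-N)^{-1}(I-X^{k_0})/k_0$, and hence $\|MS\|\le16/L$. For a fixed point with $\|w^*\|\le1$, it follows that
$$
\|w^*-w^0\|=\|(I+a_TM^2S^2)w^*\|\le1+103\,T/L^2 .
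$$

Next, $I-S^2=MG$, where
$$
G=\frac1{2k_0}(I+S)(I-N)\sum_{j=0}^{k_0-1}\sum_{l=0}^{j-1}X^l,\qquad \|G\|\le\frac{3(k_0-1)}4\le\frac{3L}8 .
$$
Thus $w^*-w^0=(I+a_TM^2)w^*-a_TM^3Gw^*$. For $T\ge3$, Bernoulli's inequality gives $(1+t^2)^{(T+1)/4}\ge(T+1)t^2/4$. Therefore (16) yields $\|M^4J^{T+1}\|\le16/T^2$. Combining this with (15) and (5), we obtain
$$
r_T\le(5T-1)^{-1/2}+\frac{2T}5\cdot\frac{16}{T^2}\cdot\frac{3L}8\le(5T-1)^{-1/2}+\frac{3L}T.\qquad∎
$$
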